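# Quantum fluctuations determine the many-body entanglement of mean-field open quantum systems with primitive local noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ finite-dimensional particles, divided into finitely many permutation-invariant classes. They evolve under an all-to-all Hamiltonian and local transitions with smooth, collective operator-valued rates. The local noise is assumed to be primitive, meaning that the one-particle propagator has full Kraus rank. We treat the state at any fixed positive time, for initial states with Gaussian fluctuations of bounded variance. We also treat the stationary state when the mean-field flow has a linearly stable, globally attracting fixed point.

We prove that, as $N\to\infty$, the mean-field state and the covariance matrix of the quantum fluctuations determine the whole $N$-particle state in trace norm. This state approaches the fully separable states, or the $k$-producible states, if and only if the covariance matrix satisfies a finite-dimensional convex condition. To any prescribed accuracy, its entanglement depth is bounded independently of $N$.

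We apply the criterion to quantum Hopfield networks with exponential rates and finitely many balanced patterns, taking $N\to\infty$ before the long-time limit. At low temperature $T$ and bounded transverse field $\Omega$, the retrieval state passes from fully separable to entangled at $\Omega\simeq\sqrt T/4$.

## 1. Introduction

Open quantum systems with all-to-all couplings are usually described on two scales. Average operators follow mean-field equations, which become exact for large systems [2, 3]. Their fluctuations converge to bosonic operators in a Gaussian state [4, 5], whose covariance matrix is used to discuss quantum correlations [6]. Fiorelli [1] applied this scheme to generators with collective operator-valued rates. For a quantum Hopfield network of the type introduced in Ref. [7], that work reported weak discord and no entanglement between two macroscopic parts of the network.

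The underlying question is whether the state of the $N$ particles is entangled, and how many particles the entanglement involves. Covariance matrices are known to give one-sided answers. A violation of the spin-squeezing inequalities or of the covariance matrix criterion certifies entanglement, and related inequalities bound its depth from below [8, 9, 10]. If the optimal inequalities of Ref. [9] hold, then *some* separable state has asymptotically the same moments. This does not make the given state separable.

For example, let $N$ be a multiple of four and let $w=\hat\sigma_x^{\otimes N}+\hat\sigma_y^{\otimes N}+\hat\sigma_z^{\otimes N}$. The Smolin-type state $2^{-N}(1+w)$ [11] has the same Gaussian fluctuations as the maximally mixed state. Yet it has $\langle w\rangle=3$, whereas $\langle w\rangle\le1$ on all separable states.

For fully connected models, numerical work on thermal states suggests that the spin-squeezing inequalities often locate the separability threshold [12]. The rigorous results we know of concern other questions or other settings. Recent entropy estimates for mean-field Lindblad dynamics bound the relative entropy to a product state by a constant [13, 14], which controls marginals of fixed size. Norm approximations are available for independent copies of a mixed state [15] and for pure bosonic states under unitary dynamics [16]. Separable or block-separable decompositions are known for Gibbs states at high temperature [17] and in one dimension [18].

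We show that, for mean-field dynamics with primitive local noise, the covariance matrix gives a two-sided answer. For the evolved and stationary states specified in Definition 3, we prove the following as $N\to\infty$.

- The mean-field state and the covariance matrix determine the $N$-particle state in trace norm (Theorem 1).
- The state approaches the $k$-producible states if and only if its covariance matrix dominates one that can be built from blocks of at most $k$ particles (Theorem 2).
- The entanglement depth is bounded to any prescribed accuracy. It is finite whenever the uncertainty relation is strict (Theorem 3).

The proof rests on two observations. Over a short time, the interacting evolution is close in trace norm to an independent one, uniformly in $N$. Independent noise then makes the characteristic function decay, and Fourier analysis on the unitary group turns a central limit theorem into convergence in norm.

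Sections 2 and 3 introduce the states and the generators. Section 4 gives the mesoscopic dynamics, with a drift that corrects the one in Ref. [1]. Sections 5 and 6 contain the main theorems, and Section 7 applies them to Hopfield-like networks. Auxiliary proofs are in the Appendices.

## 2. Model for many-body quantum systems

### 2.1. Average and fluctuation operators

We consider $N$ particles with Hilbert space $\mathbb C^d$, $d\geq 2$. They are divided into classes $\Lambda_1,\dots,\Lambda_K$ of sizes $\nu_aN$. The fractions $\nu_a>0$ are fixed and rational, and $N\to\infty$ through values giving integer sizes.

A state is *symmetric* if it is invariant under permutations within each class. It need not be supported on the bosonic subspace. Distances between states are trace norms of differences of density matrices.

One-particle operators are tuples $x=(x_1,\dots,x_K)\in\mathcal M=M_d(\mathbb C)^{\oplus K}$. For $i\in\Lambda_a$, the operator $x^{(i)}$ is $x_a$ acting on particle $i$. A *one-particle state* is a tuple $\rho$ of density matrices, and we write $\rho(x)=\sum_a\nu_a\operatorname{tr}\rho_ax_a$. It is *faithful* if all $\rho_a>0$.

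Let $V\subset\mathcal M$ be the real space of tuples of traceless Hermitian matrices. We identify it with $\mathbb R^n$, $n=K(d^2-1)$, through a Hilbert–Schmidt orthonormal basis $v_\alpha$. We identify $\rho$ with the vector $m_\alpha=\rho(v_\alpha)$. The average operators and the fluctuations around $\rho$ are

$$
m^N(x)=\frac1N\sum_{i=1}^Nx^{(i)},\qquad F(x)=\sqrt N\,\big(m^N(x)-\rho(x)\big).
\tag{1}
$$

We write $m_\alpha^N=m^N(v_\alpha)$, $F_\alpha=F(v_\alpha)$ and $Z=\sum_\alpha F_\alpha^2$.

**Definition 1.** A sequence $\omega^N$ of symmetric states has *Gaussian data* $(\rho,\Sigma)$ if

$$
\lim_{N\to\infty}\omega^N(e^{\mathrm iF(x)})=\chi_\Sigma(x):=e^{-x\cdot\Sigma x/2}\qquad\text{for all }x\in V.
$$

The law of each $F(x)$ then converges, so the average operators concentrate at $\rho$. The Weyl relations hold in the limit, with symplectic matrix $\sigma^\rho_{\alpha\beta}=-\mathrm i\rho([v_\alpha,v_\beta])$. They give the uncertainty relation $\Sigma+\frac{\mathrm i}2\sigma^\rho\ge0$.

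The product state $\rho^{\otimes N}$, with $\rho_a$ on every site of $\Lambda_a$, has Gaussian data $(\rho,\Sigma^\rho)$, where $x\cdot\Sigma^\rho x=\sum_a\nu_a\operatorname{Var}_{\rho_a}(x_a)$.

### 2.2. Entanglement classes

A *block* is a set of particles. Its *type* lists how many of them belong to each class. Let $\mathcal B$ be a finite set of types that contains all one-particle types.

We denote by $\mathcal P_N(\mathcal B)$ the set of mixtures of states that factorize over blocks with types in $\mathcal B$. The partition into blocks may vary within the mixture. This set is preserved by one-particle channels and by permutations within classes.

If $\mathcal B$ contains exactly the types of size at most $k$, we obtain the *$k$-producible* states $\mathcal P_N(k)$. In particular, $\mathcal P_N(1)$ is the set of fully separable states. The *asymptotic entanglement depth* of $\omega^N$ is the least $k$ for which $\operatorname{dist}(\omega^N,\mathcal P_N(k))\to0$.

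For a state $\varphi$ of a block $I$, put $S_x=\sum_{i\in I}x^{(i)}$. Its mean and covariance per particle are defined by

$$
\mu_\varphi(x)=\frac{\varphi(S_x)}{|I|}\quad(x\in\mathcal M),\qquad
x\cdot\gamma_\varphi x=\frac{\operatorname{Var}_\varphi(S_x)}{|I|}\quad(x\in V).
$$

The functional $\mu_\varphi$ also records the fraction of the block in each class. Let $\mathcal C_{\mathcal B}$ be the convex hull of all pairs $(\mu_\varphi,\gamma_\varphi)$ with types in $\mathcal B$. This set is compact and independent of $N$. Finally, set

$$
\mathcal K_{\mathcal B}(\rho)=\{\Sigma:\ \Sigma\ge\gamma\text{ for some }\gamma\text{ with }(\rho,\gamma)\in\mathcal C_{\mathcal B}\}.
\tag{2}
$$

In the $k$-producible case we write $\mathcal K_k(\rho)$.

## 3. Model dynamical generators

Observables evolve under the GKS-Lindblad generator of Refs. [1, 3],

$$
\mathcal L_N[O]=\mathrm i[H,O]+\sum_{\ell,i}\Big(J_\ell^{i\dagger}OJ_\ell^i-\tfrac12\{J_\ell^{i\dagger}J_\ell^i,O\}\Big),
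\tag{3}
$$

with

$$
H=Nm^N(\epsilon)+N\sum_{\alpha,\beta}h_{\alpha\beta}m^N_\alpha m^N_\beta,\qquad
J_\ell^i=j_\ell^{(i)}\,\Gamma_\ell\big(m^N(\delta_\ell)\big).
$$

Here $\ell$ runs over a finite set, $\epsilon,\delta_\ell\in V$, $j_\ell\in\mathcal M$, and $h$ is Hermitian. The functions $\Gamma_\ell$ are real and smooth. Their arguments are bounded, so we may take them compactly supported. Constant rates are included.

For a one-particle state $\rho$, let $h_\rho=\epsilon+2\sum_{\alpha,\beta}\operatorname{Re}(h_{\alpha\beta})m_\beta v_\alpha$ and

$$
\mathcal L_\rho[x]=\mathrm i[h_\rho,x]+\sum_\ell\Gamma_\ell(\rho(\delta_\ell))^2\Big(j_\ell^\dagger xj_\ell-\tfrac12\{j_\ell^\dagger j_\ell,x\}\Big).
$$

The mean-field equation is $\frac{d}{dt}\rho_t(x)=\rho_t(\mathcal L_{\rho_t}[x])$. In coordinates it reads $\dot m=f(m)$, with $f$ smooth on $\mathbb R^n$.

Let $\Psi_{s,t}$ be the propagator of the time-dependent generator $\mathcal L_{\rho_t}$, so that $\rho_t=\rho_s\circ\Psi_{s,t}$. It consists of one channel for each class.

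**Definition 2.** The noise is *primitive* at time $t>0$ if each of these channels has Kraus rank $d^2$ for all $s<t$ close enough to $t$.

A sufficient condition is that, in each class, the operators $j_\ell$ with $\Gamma_\ell(\rho_t(\delta_\ell))\neq0$ generate $M_d(\mathbb C)$ as a unital algebra. To see this, expand the propagator in the number of jumps and let all jump times tend to $t$. The span of the Kraus operators then contains every word in these $j_\ell$, multiplied by the invertible no-jump propagator. For qubits, the jumps $\hat\sigma_\pm$ with nonzero rates suffice.

## 4. Dynamics at mesoscopic scale

At a one-particle state $\rho$, define the drift and diffusion matrices

$$
Q_{\alpha\beta}=\frac{\partial f_\alpha}{\partial m_\beta},\qquad
D_{\alpha\beta}=\sum_\ell\rho\big(c_\ell(v_\alpha)^\dagger c_\ell(v_\beta)\big),
\tag{4}
$$

where

$$
c_\ell(x)=\Gamma_\ell\,[x,j_\ell]+\Gamma_\ell'\,\rho([x,\delta_\ell])\,j_\ell .
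\tag{5}
$$

Both $\Gamma_\ell$ and $\Gamma'_\ell$ are evaluated at $\rho(\delta_\ell)$. The matrix $D$ is Hermitian and nonnegative.

We write $\omega^N_t=\omega_0^N\circ e^{t\mathcal L_N}$, and we centre the fluctuations at time $t$ on $\rho_t$. The next two results are proved in Appendix A.

**Proposition 1.** *Let $\omega_0^N$ have Gaussian data $(\rho_0,\Sigma_0)$, with $\sup_N\omega_0^N(Z)<\infty$. Then $\omega_t^N(Z)$ is bounded uniformly in $N$ on bounded time intervals. Moreover, $\omega_t^N$ has Gaussian data $(\rho_t,\Sigma_t)$, and $\Theta_t=\Sigma_t+\frac{\mathrm i}2\sigma^{\rho_t}$ solves*

$$
\dot\Theta_t=Q_t\Theta_t+\Theta_tQ_t^T+D_t .
\tag{6}
$$

The drift (4) contains the derivatives of the rates, which are absent from the drift in Theorem 2 of Ref. [1]. They are needed already in the classical case. For the Curie–Weiss dynamics at inverse temperature $\beta<1$, Eq. (6) gives the correct stationary variance $1/(1-\beta)$. Omitting the derivatives gives $1$.

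**Lemma 1.** *Suppose that a fixed point $\rho_*$ attracts every one-particle state, and that all eigenvalues of its drift $Q$ have negative real part. Then any sequence of symmetric stationary states of $\mathcal L_N$ has $\sup_N\omega^N(Z)<\infty$. It has Gaussian data $(\rho_*,\Sigma)$, where $Q\Sigma+\Sigma Q^T+\operatorname{Re}D=0$.*

**Definition 3.** A sequence $\omega^N$ is *admissible* if $\omega^N=\omega_t^N$ for a fixed $t>0$, the initial states are as in Proposition 1, and the noise is primitive at time $t$.

Every product state $\rho_0^{\otimes N}$, pure or mixed, is allowed as an initial state. The stationary states of Lemma 1 are admissible if the noise is primitive at $\rho_*$, since they can serve as their own initial states.

## 5. The state at microscopic scale

We now pass from fluctuation operators to the full density matrix. Let $G=SU(d)^K$, with finite centre $\mathcal Z$, and write $U^{\otimes N}=\prod_iU^{(i)}$ for $U\in G$.

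We call a sequence $\zeta^N$ of symmetric states *smooth* if, for some $c>0$ and all $N$,

$$
|\zeta^N(U^{\otimes N})|\le e^{-cN\operatorname{dist}(U,\mathcal Z)^2}\qquad\text{for all }U\in G.
\tag{7}
$$

### 5.1. Independent noise

**Lemma 2.** *Let $\zeta^N$ have Gaussian data $(\rho,\Sigma)$, and let $\Psi$ be a tuple of one-particle channels. Then $\zeta^N\circ\Psi^{\otimes N}$ has Gaussian data $(\rho\circ\Psi,\Sigma^\Psi)$, with*

$$
x\cdot\Sigma^\Psi x=\Psi[x]\cdot\Sigma\,\Psi[x]+\rho\big(\Psi[x^2]-\Psi[x]^2\big).
\tag{8}
$$

*In the first term, $\Psi[x]$ is projected onto $V$. If each channel has full Kraus rank, the new sequence is smooth.*

*Proof.* Put $b=\Psi[x^2]-\Psi[x]^2\ge0$. Then

$$
\Psi[e^{\mathrm ix/\sqrt N}]=e^{\mathrm i\Psi[x]/\sqrt N}e^{-b/2N}+O(N^{-3/2}).
$$

The two operators compared here are contractions, so their $N$-fold tensor products differ by $O(N^{-1/2})$. After centring, the second product is $e^{\mathrm iF(\Psi[x])}e^{-m^N(b)/2}$. Concentration of $m^N(b)$ gives (8).

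A channel of full Kraus rank has a positive definite Choi matrix. It can therefore be written as $(1-\eta)\Psi'+\eta\operatorname{tr}(\cdot)/d$, with $\eta>0$ and $\Psi'$ a channel. Hence

$$
\|\Psi_a[U_a]\|\le1-\eta\,\big(1-|\operatorname{tr}U_a|/d\big).
$$

On $SU(d)$, the last bracket vanishes only on the centre, where its Hessian is positive definite. Multiplying over the particles gives (7). ∎

### 5.2. Comparison over a short time

The next lemma uses a two-sided master equation, of the kind employed to discriminate open-system evolutions [19].

**Lemma 3.** *In the setting of Proposition 1, fix $t>0$. There is a constant $C$ such that, for all $N$ and $0<\tau\le t$,*

$$
\big\|\omega_t^N-\omega^N_{t-\tau}\circ\Psi_{t-\tau,t}^{\otimes N}\big\|\le C\sqrt\tau .
$$

*Proof.* For $s\in[t-\tau,t]$, let $\varrho_s$ and $\tilde\varrho_s$ be the density matrices of $\omega_s^N$ and of $\omega^N_{t-\tau}\circ\Psi^{\otimes N}_{t-\tau,s}$. Both give a uniformly bounded expectation to $Z$. For $\tilde\varrho_s$ this follows from the identity

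$$
\Psi^{\otimes N}[F(x)^2]=F(\Psi[x])^2+m^N(\Psi[x^2]-\Psi[x]^2).
$$

The evolution of $\tilde\varrho_s$ has jump operators $\tilde J_\ell^i=\Gamma_\ell(\rho_s(\delta_\ell))j_\ell^{(i)}$. Its Hamiltonian $\tilde H$ is $Nm^N(h_{\rho_s})$ plus an arbitrary scalar. We choose the scalar so that

$$
H-\tilde H=\sum_{\alpha,\beta}\operatorname{Re}(h_{\alpha\beta})F_\alpha F_\beta+O(1).
$$

The bounded remainder comes from $\operatorname{Im}h$, which multiplies commutators of averages.

On $\mathbb C^2\otimes(\mathbb C^d)^{\otimes N}$, consider the Lindblad equation with Hamiltonian $H\oplus\tilde H$ and jumps $J_\ell^i\oplus\tilde J_\ell^i$. Start it at time $t-\tau$ with all four blocks equal to $\varrho_{t-\tau}$. Its solution is positive and has the form

$$
\begin{pmatrix}\varrho_s&Y_s\\Y_s^\dagger&\tilde\varrho_s\end{pmatrix}.
$$

Positivity gives $Y_s=\varrho_s^{1/2}X_s\tilde\varrho_s^{1/2}$ with $\|X_s\|\le1$. The off-diagonal equation gives $\frac d{ds}\operatorname{tr}Y_s=\operatorname{tr}(RY_s)$, where

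$$
R=-\mathrm i(H-\tilde H)-\frac12\sum_{\ell,i}(J-\tilde J)^\dagger(J-\tilde J)+\frac12\sum_{\ell,i}(\tilde J^\dagger J-J^\dagger\tilde J).
$$

Fix $\ell$ and put $\Delta=m^N(\delta)$. We have $\Gamma(\Delta)-\Gamma(\rho_s(\delta))=N^{-1/2}g(\Delta)F(\delta)$ with $g$ bounded. The first sum over $i$ is therefore

$$
F(\delta)\,g(\Delta)\,m^N(j^\dagger j)\,g(\Delta)\,F(\delta).
$$

The second is $\Gamma(\rho_s(\delta))\,N[m^N(j^\dagger j),\Gamma(\Delta)]$, which is bounded by Eq. (A.1).

Thus $R$ is a bounded operator plus finitely many terms $F_\alpha BF_\beta$ with $B$ bounded. For these terms,

$$
|\operatorname{tr}(F_\alpha BF_\beta Y_s)|\le\|B\|\,\|F_\alpha\tilde\varrho_s^{1/2}\|_2\,\|F_\beta\varrho_s^{1/2}\|_2\le C.
$$

It follows that $\|\tilde\varrho_t^{1/2}\varrho_t^{1/2}\|_1\ge|\operatorname{tr}Y_t|\ge1-C\tau$. The Fuchs–van de Graaf inequality $\|\varrho-\tilde\varrho\|_1\le2(1-\|\tilde\varrho^{1/2}\varrho^{1/2}\|_1^2)^{1/2}$ concludes the proof. ∎

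### 5.3. A local limit theorem for symmetric states

The next proof combines the Cauchy–Schwarz and Plancherel relations, as in the analysis of random walks on groups [20].

**Lemma 4.** *Let $\zeta^N$ and $\zeta'^N$ be smooth, with Gaussian data $(\rho,\Sigma)$ and $(\rho,\Sigma')$. For every $r>0$,*

$$
\limsup_{N\to\infty}\|\zeta^N-\zeta'^N\|\le r\big(\|\Sigma\|^{1/2}+\|\Sigma'\|^{1/2}\big)+\Big(\frac{d^K}{|B_r|}\Big)^{1/2}\|\chi_\Sigma-\chi_{\Sigma'}\|_{L^2(V)},
$$

*where $|B_r|$ is the volume of the ball $B_r\subset V$ of radius $r$.*

*Proof.* Let $X=\varrho-\varrho'$ be the difference of the density matrices, and set

$$
A=\frac1{|B_r|}\int_{B_r}e^{\mathrm iF(x)}\,dx.
$$

We estimate $(1-A)X$ and $AX$ separately. First,

$$
\|(1-e^{\mathrm iF(x)})\varrho\|_1^2\le2-2\operatorname{Re}\zeta^N(e^{\mathrm iF(x)})\longrightarrow2-2\chi_\Sigma(x)\le x\cdot\Sigma x.
$$

The same holds for $\varrho'$. By dominated convergence, $\limsup\|(1-A)X\|_1$ is at most the first term of the statement.

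By Schur–Weyl duality, the Hilbert space decomposes as $\bigoplus_\lambda\mathcal H_\lambda\otimes\mathcal N_\lambda$, with

$$
U^{\otimes N}=\bigoplus_\lambda\pi_\lambda(U)\otimes1,\qquad
X=\bigoplus_\lambda X_\lambda\otimes\frac1{\dim\mathcal N_\lambda}.
$$

The $\pi_\lambda$ are pairwise inequivalent irreducible representations of $G$, of dimensions $d_\lambda$.

The operator $e^{\mathrm iF(x)}$ equals $(e^{\mathrm ix/\sqrt N})^{\otimes N}$ up to a phase. For large $N$ we can therefore write $A=\int_Ga(U)U^{\otimes N}dU=\bigoplus_\lambda A_\lambda\otimes1$, where $dU$ is normalized Haar measure. Put $\phi(U)=\operatorname{tr}(XU^{\otimes N})$. Then

$$
\|AX\|_1=\sum_\lambda\|A_\lambda X_\lambda\|_1
\le\Big(\sum_\lambda d_\lambda\|A_\lambda\|_2^2\Big)^{1/2}\Big(\sum_\lambda\frac{\|X_\lambda\|_2^2}{d_\lambda}\Big)^{1/2}
\le\|a\|_{L^2(G)}\|\phi\|_{L^2(G)}.
\tag{9}
$$

The last step uses the Plancherel theorem for $a$ and Schur orthogonality for $\phi$.

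In the coordinates $U=e^{\mathrm ix/\sqrt N}$ near the identity, $dU=c_0N^{-n/2}(1+O(|x|^2/N))\,dx$ for a constant $c_0>0$. Consequently,

$$
\|a\|^2_{L^2(G)}=(1+o(1))\frac{N^{n/2}}{c_0|B_r|}.
$$

The $d^K$ central elements act as scalars, so $|\phi|$ is invariant under $\mathcal Z$. By (7), $|\phi|$ is exponentially small outside any fixed neighbourhood of $\mathcal Z$. Near the identity, $|\phi(e^{\mathrm ix/\sqrt N})|$ is bounded by $2e^{-c'|x|^2}$ and converges pointwise to $|\chi_\Sigma(x)-\chi_{\Sigma'}(x)|$. Dominated convergence gives

$$
\|\phi\|^2_{L^2(G)}=d^Kc_0N^{-n/2}\big(\|\chi_\Sigma-\chi_{\Sigma'}\|^2_{L^2(V)}+o(1)\big).
$$

The powers of $N$ cancel in (9), which gives the second term. ∎

### 5.4. The Gaussian data determine the state

Let $\mathcal R_\theta$ be the channel that resets a particle to $\rho$ with probability $\theta$, namely $\mathcal R_\theta[x]_a=(1-\theta)x_a+\theta\operatorname{tr}(\rho_ax_a)$.

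**Theorem 1.** *Let $\omega^N$ be admissible, with Gaussian data $(\rho,\Sigma)$. Then $\rho$ is faithful, $\Sigma>0$, and the following hold.*

*(i) If $\omega'^N$ is admissible with the same data, possibly for a different generator, then $\|\omega^N-\omega'^N\|\to0$.*

*(ii) For every $\varepsilon>0$ there are $\theta\in(0,1)$ and $\eta>0$ such that every sequence $\zeta^N$ with Gaussian data $(\rho,\Sigma')$ and $\|\Sigma'-\Sigma\|\le\eta$ satisfies*

$$
\limsup_{N\to\infty}\|\omega^N-\zeta^N\circ\mathcal R_\theta^{\otimes N}\|\le\varepsilon.
$$

*Proof.* The state $\rho$ is the output of channels of full Kraus rank, so it is faithful.

For small $\tau$, put $\omega^{N,\tau}=\omega^N_{t-\tau}\circ\Psi_{t-\tau,t}^{\otimes N}$. By Lemma 2, this sequence is smooth and has data $(\rho,\Sigma^\tau)$, with $\Sigma^\tau\to\Sigma$ as $\tau\to0$. By Lemma 3, $\|\omega^N-\omega^{N,\tau}\|\le C\sqrt\tau$.

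In particular, $|\chi_\Sigma-\chi_{\Sigma^\tau}|\le C\sqrt\tau$ everywhere. Smoothness makes $\chi_{\Sigma^\tau}$ vanish at infinity. Taking $C\sqrt\tau<1$, we see that $\chi_\Sigma$ cannot equal $1$ along a line. Hence $\Sigma>0$, and the map $\Sigma'\mapsto\chi_{\Sigma'}\in L^2(V)$ is continuous at $\Sigma$.

By Lemma 2, the sequence $\zeta^N\circ\mathcal R_\theta^{\otimes N}$ is smooth, with data

$$
\big(\rho,\ (1-\theta)^2\Sigma'+\theta(2-\theta)\Sigma^\rho\big).
$$

Apply Lemma 4 to this sequence and $\omega^{N,\tau}$. Choosing first $r$ small, and then $\tau,\theta,\eta$ small, gives (ii).

For (i), apply Lemma 4 to $\omega^{N,\tau}$ and $\omega'^{N,\tau}$. Then let $\tau\to0$, and finally $r\to0$. ∎

## 6. Many-body entanglement

### 6.1. A necessary and sufficient criterion

**Theorem 2.** *Let $\omega^N$ be admissible, with Gaussian data $(\rho,\Sigma)$, and let $\mathcal B$ be as in Section 2.2. If $\Sigma\in\mathcal K_{\mathcal B}(\rho)$, then*

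$$
\lim_{N\to\infty}\operatorname{dist}(\omega^N,\mathcal P_N(\mathcal B))=0.
$$

*Otherwise, $\liminf_{N\to\infty}\operatorname{dist}(\omega^N,\mathcal P_N(\mathcal B))>0$.*

The second statement is a trace-norm version of the variance criteria [8, 9, 10]. The first is their converse. Its proof combines Theorem 1 with the random displacements used for Gaussian states in Ref. [21].

*Proof.* Let $\varphi$ be a product over blocks with types in $\mathcal B$. Let $(\mu,\gamma)\in\mathcal C_{\mathcal B}$ be the average of the pairs of its blocks, weighted by block size. Expanding each factor to second order gives, for fixed $x$ and uniformly in $\varphi$,

$$
\varphi(e^{\mathrm iF(x)})=e^{\mathrm ia\cdot x-x\cdot\gamma x/2}+O(N^{-1/2}),\qquad a\cdot x=\sqrt N\,(\mu(x)-\rho(x)).
\tag{10}
$$

*Sufficiency.* Suppose that $\Sigma\ge\gamma$ with $(\rho,\gamma)\in\mathcal C_{\mathcal B}$. Fix a representation of $(\rho,\gamma)$ as a finite convex combination of pairs of block states.

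Let $|a|\le N^{1/8}$ and $\kappa=N^{-1/4}$. Since $\rho$ is faithful, $\rho'=\rho+a/(\kappa\sqrt N)$ is a one-particle state for large $N$. The pair

$$
(1-\kappa)(\rho,\gamma)+\kappa(\rho',\Sigma^{\rho'})=\big(\rho+a/\sqrt N,\ \gamma+O(\kappa)\big)
$$

is a convex combination of a bounded number of pairs of block states.

For a block state of size $|I|$ and weight $q$ in this combination, take $\lfloor qN/|I|\rfloor$ copies. The copies fit into the classes because the mean records the class fractions. Only $O(1)$ particles remain, and we put them in any product state. By (10), the resulting state has characteristic function $e^{\mathrm ia\cdot x-x\cdot\gamma x/2}+o(1)$, uniformly in $a$.

Now average over a centred Gaussian vector $a$ of covariance $\Sigma-\gamma$, conditioned on $|a|\le N^{1/8}$. Average also over permutations within the classes, which leave $F(x)$ unchanged. We obtain states $\zeta^N\in\mathcal P_N(\mathcal B)$ with Gaussian data $(\rho,\Sigma)$.

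The states $\zeta^N\circ\mathcal R_\theta^{\otimes N}$ still belong to $\mathcal P_N(\mathcal B)$. Theorem 1(ii) then shows that the distance tends to zero.

*Necessity.* Suppose that the distance tends to zero along a subsequence. By (10), there are random pairs $(a_N,\gamma_N)$ such that $(\rho+a_N/\sqrt N,\gamma_N)\in\mathcal C_{\mathcal B}$ and

$$
\mathbb E\,e^{\mathrm ia_N\cdot x-x\cdot\gamma_Nx/2}\longrightarrow\chi_\Sigma(x).
$$

The left side is the characteristic function of $a_N+\gamma_N^{1/2}\xi$, where $\xi$ is an independent standard Gaussian vector. These vectors are tight by Lévy's theorem. The $\gamma_N$ are bounded, so the $a_N$ are tight as well.

Let $(a,\gamma)$ be a subsequential limit in law. Then $(\rho,\gamma)\in\mathcal C_{\mathcal B}$ almost surely, and $a+\gamma^{1/2}\xi$ is a centred Gaussian vector of covariance $\Sigma$. Hence

$$
\Sigma=\mathbb E\,aa^T+\mathbb E\gamma\ge\mathbb E\gamma.
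$$

By convexity $(\rho,\mathbb E\gamma)\in\mathcal C_{\mathcal B}$, so $\Sigma\in\mathcal K_{\mathcal B}(\rho)$. ∎

For qubits, full separability reduces to a semidefinite program. Let $s_a$ be the Bloch vector of $\rho_a$, and use the fluctuations $|\Lambda_a|^{-1/2}\sum_{i\in\Lambda_a}(\hat\sigma^{(i)}-s_a)$ as coordinates. Then $\Sigma^\rho=\bigoplus_a(1-s_as_a^T)$. Let $E=\Sigma-\Sigma^\rho$ be the excess covariance, and let $E_-\ge0$ denote its negative part.

**Corollary 1.** *An admissible sequence of qubit states is asymptotically fully separable if and only if there are real $3\times3$ matrices $P_a\ge0$ such that*

$$
E+\bigoplus_aP_a\ge0,\qquad\operatorname{tr}P_a\le1-|s_a|^2.
\tag{11}
$$

*For a single class, the condition is $\operatorname{tr}E_-\le1-|s|^2$.*

*Proof.* A qubit with Bloch vector $b$ has covariance $1-bb^T$. Averaging over a distribution of $b$ with mean $s$ and covariance $P$ gives $1-ss^T-P$. Since $|b|\le1$, we have $\operatorname{tr}P\le1-|s|^2$.

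Every $P\ge0$ with this trace bound occurs. Indeed, take the chord of the Bloch ball through $s$ in a unit direction $e$. The distribution on its endpoints with mean $s$ has covariance $(1-|s|^2)ee^T$. Mixtures of these distributions and of the point mass at $s$ give all such $P$.

This identifies $\mathcal K_1(\rho)$. Finally, the least trace of a matrix with $P\ge0$ and $P\ge-E$ is $\operatorname{tr}E_-$. ∎

### 6.2. Bounded entanglement depth

The following lemma is proved in Appendix B.

**Lemma 5.** *If $\rho$ is faithful and $\Sigma+\frac{\mathrm i}2\sigma^\rho>0$, then $\Sigma\in\mathcal K_k(\rho)$ for some finite $k$.*

**Theorem 3.** *Let $\omega^N$ be admissible, with Gaussian data $(\rho,\Sigma)$.*

*(i) For every $\varepsilon>0$ there is a finite $k$ such that $\limsup_N\operatorname{dist}(\omega^N,\mathcal P_N(k))\le\varepsilon$.*

*(ii) If $\Sigma+\frac{\mathrm i}2\sigma^\rho>0$, the asymptotic entanglement depth is finite and equals $\min\{k:\Sigma\in\mathcal K_k(\rho)\}$. This hypothesis holds whenever $D>0$ at $\rho$.*

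*Proof.* For (i), take $\theta$ and $\eta$ from Theorem 1(ii). By Lemma 5, $\Sigma+\eta\,1\in\mathcal K_k(\rho)$ for some $k$. The construction in Theorem 2 gives $k$-producible states with these data. Applying $\mathcal R_\theta^{\otimes N}$ to them proves the claim.

The first statement of (ii) follows from Lemma 5 and Theorem 2. For the second, let $X_{t,s}$ be the invertible propagator of $Q$. Equation (6) gives

$$
\Theta_t=X_{t,0}\Theta_0X_{t,0}^T+\int_0^tX_{t,s}D_sX_{t,s}^T\,ds.
$$

Here $\Theta_0\ge0$ and $D_s\ge0$, while $D_s>0$ for $s$ near $t$. Thus $\Theta_t>0$. ∎

## 7. Application to quantum Hopfield-like neural networks

### 7.1. The retrieval phase

We take the network of Ref. [1], with a fixed number $p$ of patterns. The patterns are *balanced*: the qubits form $K=2^p$ classes of equal size, one for each string of pattern values $e_a\in\{\pm1\}^p$. The Hebbian matrix

$$
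\Pi_{ab}=\frac1K\sum_{\mu=1}^pe_a^\mu e_b^\mu
$$

is then an orthogonal projection. The Hamiltonian is $H=\Omega\sum_i\hat\sigma_x^{(i)}$. The jumps at a site $i\in\Lambda_a$ are

$$
J^i_\pm=\hat\sigma^{(i)}_\pm\,\frac{e^{\pm\beta\Delta_a/2}}{\sqrt2},\qquad
\Delta_a=\sum_b\frac{\Pi_{ab}}{|\Lambda_b|}\sum_{i'\in\Lambda_b}\hat\sigma_z^{(i')},
\tag{12}
$$

where $\beta=1/T$. The noise is primitive at all times.

Conjugating with $\hat\sigma_x$ on suitable classes does not change entanglement. We may therefore assume that the retrieved pattern is $e^1_a\equiv1$. A *retrieval fixed point* then has the same Bloch vector $(0,y,z)$ in every class, with $z>0$ and

$$
y=-4\kappa z,\qquad(1+8\kappa^2)z=\vartheta,\qquad\text{where}\quad\vartheta=\tanh\beta z,\quad\kappa=\frac\Omega{\cosh\beta z}.
\tag{13}
$$

Put $\beta_1=\beta(1-\vartheta z)$ and

$$
q=\begin{pmatrix}-\frac12&-2\kappa(1-\beta\vartheta z)\\2\kappa&\beta_1-1\end{pmatrix},\qquad
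b=\begin{pmatrix}2\kappa\beta\vartheta z\\\beta_1\end{pmatrix},\qquad
w=\begin{pmatrix}4\kappa z^2\\1-z^2\end{pmatrix}.
$$

The fixed point is linearly stable exactly when both eigenvalues of $q$ have negative real part. In that case, define a number $E_x$ and a symmetric $2\times2$ matrix $E_{yz}$ by

$$
E_x=-\beta y^2\Big(1-\frac{\beta_1}2\Big),\qquad qE_{yz}+E_{yz}q^T+bw^T+wb^T=0.
\tag{14}
$$

Separability is decided by the sign of

$$
\mathcal W=(E_x)_-+\operatorname{tr}(E_{yz})_--(1-y^2-z^2).
\tag{15}
$$

**Theorem 4.** *Start the network (12) in a product state $\rho_0^{\otimes N}$, with $\rho_0$ in the basin of a linearly stable retrieval fixed point. In all statements, $N\to\infty$ at fixed $t$.*

*(i) The asymptotic entanglement depth is finite for every $t>0$. If $\mathcal W<0$, the state is asymptotically fully separable for all large $t$. If $\mathcal W>0$, it stays at positive distance from the fully separable states for all large $t$.*

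*(ii) Fix $\Omega_0$. For large $\beta$ and $0\le\Omega\le\Omega_0$, there is a retrieval fixed point with $z>1/2$. Every such point is linearly stable and satisfies, uniformly in $\Omega$,*

$$
\mathcal W\cosh^2(\beta z)=16\beta\Omega^2-1+O(\beta e^{-\beta}).
$$

*(iii) Fix $c\in(0,\frac12)$. For large $\beta$ there is a field $\Omega$, exponentially large in $\beta$, with a linearly stable retrieval fixed point at which $8\kappa^2=c/\beta$. The asymptotic depth at all large times is then at least $((2-c)^2-o(1))\beta^2$ as $\beta\to\infty$.*

The proof is in Appendix C. By (ii), the low-temperature boundary lies at $\Omega=\sqrt T/4$, up to exponentially small corrections. Every fixed nonzero field thus entangles the retrieval state at low enough temperature. For bounded fields the violation $\mathcal W$ is exponentially small in $\beta$. In (iii) the squeezing is of order one.

This changes a conclusion of Ref. [1]. For $p=1$, the normalized sum of the $x$ fluctuations of the two large spins has variance $1+E_x$. The normalized difference of the conjugate fluctuations has variance $1$. Positivity of the partial transpose requires the product of these variances to be at least $y^2+z^2$ [22]. The logarithmic negativity of the two modes is therefore positive whenever $-E_x>1-y^2-z^2$. By the estimates in Appendix C, this holds above the same low-temperature boundary.

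### 7.2. Stationary entanglement in an inhibitory network

Entanglement can also be invisible to every test between macroscopic parts. Replace the fields $\Delta_a$ in (12) by the uniform inhibition $\Delta=-N^{-1}\sum_i\hat\sigma_z^{(i)}$.

**Proposition 2.** *Let $\beta,\Omega>0$. The permutation-invariant stationary states of the inhibitory network have asymptotic entanglement depth $2$ if*

$$
8\Omega^2(2\beta-3)>2\beta+3,
\tag{16}
$$

*and depth $1$ otherwise. For every fixed division into macroscopic classes, they are asymptotically separable between the classes.*

*Proof.* Take any division into classes. The mean-field equations (C.1) give $\frac d{dt}\sum_a\nu_a|s_a|^2\le-\sum_a\nu_a|s_a|^2$. Hence Lemma 1 applies at $s_a=0$.

Singlet pairs within each class reproduce this mean and have $\gamma=0$. Apply Theorem 2 with $\mathcal B$ consisting of single particles and pairs within a class. This proves the last statement and shows that the depth is at most $2$.

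Now take a single class. Then $\Sigma^\rho=1$, and $E$ is supported on the $(y,z)$ plane. On this plane,

$$
Q=\begin{pmatrix}-\frac12&-2\Omega\\2\Omega&-1-\beta\end{pmatrix},\qquad\operatorname{Re}D=\begin{pmatrix}1&0\\0&2\end{pmatrix}.
$$

Thus $E=-2\beta I$, where $I\ge0$ solves $QI+IQ^T=-\operatorname{diag}(0,1)$. The entries of this equation give

$$
I_{yy}+2(1+\beta)I_{zz}=1,\qquad I_{zz}=\Big(1+\frac{2\beta+3}{16\Omega^2}\Big)I_{yy}.
$$

By Corollary 1, separability fails exactly when $2\beta(I_{yy}+I_{zz})>1$. This is equivalent to $(2\beta-1)I_{yy}>2I_{zz}$, which is (16). ∎

## 8. Conclusions

For mean-field open quantum systems with primitive local noise, the mesoscopic description fixes the many-body state. For the evolved and stationary states treated here, separability and entanglement depth reduce to convex conditions on a matrix whose size does not depend on $N$. In Hopfield-like networks, this gives sharp boundaries between separable and entangled regimes.

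The results concern trace distance as $N\to\infty$. They give neither a rate of convergence nor exact separability at finite $N$. When the mean-field flow has several attractors, as in the retrieval phase, the thermodynamic limit is taken before the long-time limit. Exchanging these limits remains open, as does an analogue of Theorem 1 for the thermal states studied in Ref. [12].

## Appendix A. Lemmata for the mesoscopic dynamics

### A.1. Commutator estimates

Write $B=\mathcal O(\varepsilon_N)$ if, for every $r\ge0$, all $r$-fold commutators of $B$ with the operators $m_\alpha^N$ have norm $O(\varepsilon_NN^{-r})$. These bounds are uniform in the particle index and in the one-particle state. A plain $O(\cdot)$ denotes a norm bound only.

By the Leibniz rule, $\mathcal O(\varepsilon)\mathcal O(\varepsilon')=\mathcal O(\varepsilon\varepsilon')$. The operators $x^{(i)}$ and $m^N(x)$ are $\mathcal O(1)$. For $\Delta=m^N(\delta)$ we have

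$$
[B,e^{\mathrm is\Delta}]=\mathrm i\int_0^se^{\mathrm iu\Delta}[B,\Delta]e^{\mathrm i(s-u)\Delta}\,du.
$$

Iterating shows that $e^{\mathrm is\Delta}=\mathcal O(1)$, with constants polynomial in $s$. For $g\in C_c^\infty(\mathbb R)$ and $B=\mathcal O(1)$, Fourier inversion then gives

$$
g(\Delta)=\mathcal O(1),\qquad[B,g(\Delta)]=g'(\Delta)[B,\Delta]+\mathcal O(N^{-2})=\mathcal O(N^{-1}).
\tag{A.1}
$$

Call $P$ *collective* if it is a fixed polynomial in averages and in operators $g(\Delta)$. Its *symbol* $p(m)$ is obtained by replacing each $m^N(x)$ by $\rho(x)$. Put $\tilde m_\alpha=m^N_\alpha-m_\alpha$. Applying Taylor's formula to each factor and reordering with (A.1) gives

$$
\begin{aligned}
P&=p(m)+\sum_\alpha\tilde m_\alpha B_\alpha+\mathcal O(N^{-1})\\
&=p(m)+\nabla p(m)\cdot\tilde m+\sum_{\alpha,\beta}\tilde m_\alpha B_{\alpha\beta}\tilde m_\beta+\mathcal O(N^{-1}),
\end{aligned}
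\tag{A.2}
$$

where $B_\alpha,B_{\alpha\beta}=\mathcal O(1)$.

For $x\in V$, suppressing the index $\ell$,

$$
N[m^N(x),J^i]=[x,j]^{(i)}\Gamma(\Delta)+j^{(i)}G_x,\qquad
G_x=N[m^N(x),\Gamma(\Delta)].
$$

By (A.1), $G_x=\Gamma'(\Delta)m^N([x,\delta])+\mathcal O(N^{-1})$. Summing over $i$ gives two facts.

**(a)** Up to $\mathcal O(N^{-1})$, the operator $\mathcal L_N[m^N_\alpha]$ is collective with symbol $f_\alpha(m)$. Indeed, $G_x^\dagger=-G_x$, so the terms containing $G_x$ sum to

$$
\tfrac12\big(\Gamma\,m^N(j^\dagger j)G_x-G_xm^N(j^\dagger j)\Gamma\big)=\mathcal O(N^{-1}).
$$

The remaining terms have symbol $\rho(\mathcal L_\rho[x])$.

**(b)** Up to $\mathcal O(N^{-1})$, the operator $\sum_{\ell,i}[F_\alpha,J_\ell^i]^\dagger[F_\beta,J_\ell^i]$ is collective with symbol $D_{\alpha\beta}$.

We also use the product rule, valid for Hermitian $S$,

$$
\mathcal L_N[SS']=\mathcal L_N[S]S'+S\mathcal L_N[S']+\sum_{\ell,i}[S,J_\ell^i]^\dagger[S',J_\ell^i].
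\tag{A.3}
$$

### A.2. Proof of Proposition 1

We use the Gronwall and Weyl-operator methods of Refs. [1, 3, 5].

By (A.2), (A.3), facts (a) and (b), and the Cauchy–Schwarz inequality, $\frac d{dt}\omega_t^N(Z)\le C\omega_t^N(Z)+C$. This proves the moment bound.

Fix $t$ and $x$, and solve $\dot x_s=-Q_s^Tx_s$ with $x_t=x$. Let $S=F(x_s)$, centred on $\rho_s$, and let $W=e^{\mathrm iS}$. In $A=(\partial_s+\mathcal L_N)[S]$, the constant and linear terms cancel by (a) and (A.2). Hence

$$
A=\sqrt N\sum_{\alpha,\beta}\tilde m_\alpha B_{\alpha\beta}\tilde m_\beta+\mathcal O(N^{-1/2}),\qquad
[S,A]=\sum_\alpha\tilde m_\alpha B_\alpha+\mathcal O(N^{-1}).
\tag{A.4}
$$

With $\mathcal E=WJW^\dagger-J$, we have the exact identity

$$
\mathcal L_N[W]W^\dagger=\mathrm i(H-WHW^\dagger)+\frac12\sum_{\ell,i}\big(J^\dagger\mathcal E-\mathcal E^\dagger J-\mathcal E^\dagger\mathcal E\big).
\tag{A.5}
$$

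Here $J=\mathcal O(1)$ and $H=\mathcal O(N)$. Each commutator with $S$ contributes a factor $N^{-1/2}$. In particular,

$$
\mathcal E=\mathrm i[S,J]-\tfrac12[S,[S,J]]+O(N^{-3/2}).
$$

The same expansion of $WHW^\dagger$ has remainder $O(N^{-1/2})$. Similarly,

$$
(\partial_sW)W^\dagger=\mathrm i\int_0^1e^{\mathrm iuS}\dot Se^{-\mathrm iuS}du=\mathrm i\dot S-\tfrac12[S,\dot S]+O(N^{-1/2}).
$$

Collecting terms gives

$$
(\partial_s+\mathcal L_N)[W]=\Big(\mathrm iA-\frac12[S,A]-\frac12\sum_{\ell,i}[S,J]^\dagger[S,J]\Big)W+O(N^{-1/2}).
$$

For bounded $B$, the moment bound gives $|\omega_s^N(\tilde m_\alpha BW)|\le CN^{-1/2}$. Since $\|[\tilde m_\beta,W]\|\le CN^{-1/2}$, it also gives $|\omega_s^N(\tilde m_\alpha B\tilde m_\beta W)|\le C/N$. Using (A.2), (A.4) and (b), we obtain

$$
\frac d{ds}\omega_s^N(W)=-\tfrac12(x_s\cdot D_sx_s)\,\omega^N_s(W)+O(N^{-1/2}).
$$

Integration yields

$$
\omega_t^N(e^{\mathrm iF(x)})=\omega_0^N(e^{\mathrm iF(x_0)})\exp\Big(-\frac12\int_0^tx_s\cdot D_sx_s\,ds\Big)+O(N^{-1/2}).
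\tag{A.6}
$$

This proves that the data are Gaussian and gives the real part of (6). The derivation of (A.6) used only the initial moment bound.

For the imaginary part, take a second solution $x'_s$, with operators $S'$ and $A'$. Apply (A.3) to $[S,S']=m^N([x_s,x'_s])$. As in (A.4), the terms $[A,S']$ and $[S,A']$ have expectation $O(N^{-1/2})$. Integrating and letting $N\to\infty$ gives

$$
\rho_t([x_t,x_t'])-\rho_0([x_0,x'_0])=2\mathrm i\int_0^tx_s\cdot(\operatorname{Im}D_s)x'_s\,ds.
$$

This is the imaginary part of (6). ∎

### A.3. Proof of Lemma 1

Let $\mathcal S\subset\mathbb R^n$ be the compact convex set of one-particle states. For $g(m)=\int\hat g(\xi)e^{\mathrm i\xi\cdot m}d\xi$, define the Weyl functional calculus

$$
\operatorname{Op}(g)=\int\hat g(\xi)\,e^{\mathrm im^N(\xi)}\,d\xi.
$$

By the Paley–Wiener theorem, this operator-valued distribution is supported in $\mathcal S$ [23]. It is therefore defined for every $g$ that is smooth near $\mathcal S$. It maps real functions to Hermitian operators. On functions of one linear form, it agrees with the ordinary functional calculus.

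The bound $\|e^{\mathrm iS}e^{\mathrm iS'}-e^{\mathrm i(S+S')}\|\le\frac12\|[S,S']\|$ gives

$$
\operatorname{Op}(g_1)\operatorname{Op}(g_2)=\operatorname{Op}(g_1g_2)+O(N^{-1}).
\tag{A.7}
$$

Expanding (A.5) to first order, with $S=m^N(\xi)$, gives $\mathcal L_N[e^{\mathrm iS}]=\mathrm i\mathcal L_N[S]e^{\mathrm iS}+O(|\xi|^2/N)$. Together with (a) and (A.7), this implies

$$
\mathcal L_N[\operatorname{Op}(g)]=\operatorname{Op}(f\cdot\nabla g)+O(N^{-1}).
\tag{A.8}
$$

Let $\Phi_s$ be the flow of $f$, and let $m_*$ be the fixed point. Its basin is open, so it contains a compact convex neighbourhood of $\mathcal S$. On this neighbourhood the Jacobian of $\Phi_s$ tends to zero uniformly. For a large time $t_0$ and $u=m-m_*$, we therefore have $\Phi_{t_0}(m)-m_*=M(m)u$, with $M$ smooth and $\|M\|\le\frac12$.

The function $g(m)=\int_0^{t_0}|\Phi_s(m)-m_*|^2ds$ satisfies

$$
f\cdot\nabla g=|Mu|^2-|u|^2=-\tfrac12|u|^2-\big|(\tfrac12-M^TM)^{1/2}u\big|^2.
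$$

The last squared norm is a sum of squares of smooth real functions. By (A.7) and (A.8),

$$
\mathcal L_N[\operatorname{Op}(g)]\le-\frac Z{2N}+\frac CN.
$$

Stationarity gives $\omega^N(Z)\le2C$.

We can now apply (A.6), with $x_0=e^{tQ^T}x$. Since $|\omega^N(e^{\mathrm iF(x_0)})-1|\le|x_0|\,\omega^N(Z)^{1/2}$, letting $N\to\infty$ and then $t\to\infty$ gives Gaussian data with

$$
\Sigma=\int_0^\infty e^{sQ}(\operatorname{Re}D)e^{sQ^T}ds.
$$

This matrix solves the stated equation. ∎

## Appendix B. Proof of Lemma 5

The set $\mathcal K_\infty=\bigcup_k\mathcal K_k(\rho)$ is convex, so it has the same interior as its closure. The matrices satisfying the strict uncertainty relation form an open set. It therefore suffices to show that each of them lies in the closure of $\mathcal K_\infty$.

Suppose that $\Sigma$ does not. Then there is a real symmetric matrix $M$ with

$$
\operatorname{tr}M\Sigma<\inf_{\gamma\in\mathcal K_\infty}\operatorname{tr}M\gamma.
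\tag{B.1}
$$

Adding nonnegative matrices preserves $\mathcal K_\infty$, so $M\ge0$. Adding a small multiple of the identity to $M$, we may assume $M>0$. Write $M=\sum_\beta x_\beta x_\beta^T$ for a basis $x_\beta$ of $V$, and put $X_\beta=F(x_\beta)$.

*Trial states.* Let $\mathcal G$ and $\mathcal G_0$ be the Gaussian states with covariances $\Sigma$ and $\Sigma^\rho$ on the Weyl algebra of $(V,\sigma^\rho)$. Both satisfy the strict uncertainty relation, the second because $\rho$ is faithful.

Split $V$ into $\ker\sigma^\rho$ and a symplectic complement. Each state has a positive Gaussian density on the commuting variables. Conditionally on them, it has a full-rank Gaussian density matrix on the bosonic modes. Both are thus faithful normal states on the same von Neumann algebra $L^\infty\,\bar\otimes\,B(L^2)$, which the Weyl operators generate.

Every normal state is a vector state in the GNS representation of a faithful normal state [24]. Hence $\mathcal G$ is a norm limit of states $\mathcal G_0(A^\dagger\cdot A)$, where $A$ is a finite linear combination of Weyl operators.

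Replace each Weyl operator in $A$ by the corresponding $e^{\mathrm iF(x)}$, obtaining $A_N$. Let $\zeta^N$ be the normalization of $\rho^{\otimes N}(A_N^\dagger\cdot A_N)$. The quantum central limit theorem [4] states that expectations of products of these exponentials in $\rho^{\otimes N}$ converge to the corresponding expectations in $\mathcal G_0$. The law of each $X_\beta$ in $\zeta^N$ therefore converges to its law in $\mathcal G_0(A^\dagger\cdot A)$.

Fix a smooth, compactly supported function $0\le g\le1$ that equals $1$ on $[-1,1]$. For large $L$, put $g_\beta=g(X_\beta/L)$. Choosing $A$ after $L$, and then taking $N$ large, we obtain

$$
\zeta^N(X_\beta^2g_\beta^2)\le x_\beta\cdot\Sigma x_\beta+\frac1L,\qquad
\zeta^N\big((1-g_\beta)^2\big)\le\frac C{L^2}.
\tag{B.2}
$$

Constants in this proof are independent of $L$ and $N$.

*Truncation.* The commutators $[X_\alpha,X_\beta]$ are bounded. By Fourier inversion, $\|[g_1(X_\alpha/L),g_2(X_\beta/L)]\|\le C/L^2$ for any two fixed functions $g_1,g_2\in C_c^\infty$. Likewise, $\|[X_\beta,g_\alpha]\|\le C/L$.

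Let $B=\prod_\beta g_\beta$, in any fixed order. Move $X_\beta$ next to $g_\beta$, and then move $X_\beta g_\beta$ to the right. This gives

$$
X_\beta B=\Big(\prod_{\alpha\ne\beta}g_\alpha\Big)X_\beta g_\beta+O(1/L).
$$

Telescoping the product and using (B.2) also gives $\zeta^N(B^\dagger B)\ge1-C/L$. The normalization $\varphi$ of $\zeta^N(B^\dagger\cdot B)$ therefore satisfies

$$
\sum_\beta\varphi(X_\beta^2)\le\operatorname{tr}M\Sigma+C/L.
$$

Regard $\varphi$ as the state of one block of size $N$. Then $\operatorname{tr}M\gamma_\varphi\le\operatorname{tr}M\Sigma+C/L$ and $\mu_\varphi=\rho+O(N^{-1/2})$.

*Correction of the mean.* Let $\kappa=N^{-1/4}$. For large $N$, the functional $\rho'=\rho-(1-\kappa)(\mu_\varphi-\rho)/\kappa$ is a one-particle state. Hence $(1-\kappa)\gamma_\varphi+\kappa\Sigma^{\rho'}\in\mathcal K_\infty$. For large $L$ and $N$, this contradicts (B.1). ∎

## Appendix C. Analysis of the quantum Hopfield network

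### C.1. The covariance matrix

Write $g_a=\cosh\beta\Delta_a$, with $\Delta_a$ evaluated in the mean-field state. The mean-field equations are

$$
\dot s_a^x=-\tfrac12g_as_a^x,\qquad
\dot s_a^y=-2\Omega s_a^z-\tfrac12g_as_a^y,\qquad
\dot s_a^z=2\Omega s_a^y-g_as_a^z+\sinh\beta\Delta_a.
\tag{C.1}
$$

They give (13). Put $g=\cosh\beta z$ and use the coordinates $x_a=\sqrt K\,r_a\cdot\hat\sigma$ of Corollary 1. At the fixed point, the operators (5) for class $a$ are

$$
c_{a,\pm}(x)=\sqrt K\,\Big(\Gamma_\pm[r_a\cdot\hat\sigma,\hat\sigma_\pm]-2\mathrm iy\,\Gamma'_\pm\,(\Pi r)_a^x\,\hat\sigma_\pm\Big).
$$

Since $\Pi$ is an orthogonal projection,

$$
Q=(1-\Pi)\otimes Q_0+\Pi\otimes Q_1,\qquad\operatorname{Re}D=(1-\Pi)\otimes D_0+\Pi\otimes D_1.
$$

The index $0$ refers to one class with frozen rates, and the index $1$ to one class with $\Pi=1$.

The matrix $Q_0$ has negative definite symmetric part. Differentiating (C.1) gives $Q_1=g\,(-\frac12\oplus q)$, which proves the stability criterion. It also gives $Q_1-Q_0=g\,be_z^T$, where $e_z$ is the unit vector along $z$ and $b$ is extended by a zero $x$ component.

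Using $[\hat\sigma_x,\hat\sigma_\pm]=\mp\hat\sigma_z$, $[\hat\sigma_y,\hat\sigma_\pm]=-\mathrm i\hat\sigma_z$ and $[\hat\sigma_z,\hat\sigma_\pm]=\pm2\hat\sigma_\pm$, the $xy$ and $xz$ corrections to $D$ are purely imaginary. Thus $D_1-D_0$ has only the entry

$$
(D_1-D_0)_{xx}=2y^2\sum_\pm\big(\mp\Gamma_\pm\Gamma'_\pm+\Gamma_\pm'^2(1\mp z)\big)=-g\beta y^2\Big(1-\frac{\beta_1}2\Big).
$$

For frozen rates the product state is stationary. Hence $\Sigma^0=1-ss^T$ solves $Q_0\Sigma^0+\Sigma^0Q_0^T+D_0=0$. Moreover, $\Sigma^0e_z=w$. Subtracting this equation from the stationary form of (6) gives

$$
E=\Pi\otimes(E_x\oplus E_{yz}),
\tag{C.2}
$$

with $E_x$ and $E_{yz}$ as in (14).

### C.2. Proof of Theorem 4

*(i)* We first show that $D>0$ at every faithful $\rho$. A complex null vector $x$ of $D$ satisfies $c_{a,\pm}(x)=0$ for all $a$. By (5), $[x_a,\hat\sigma_\pm]$ is then proportional to $\hat\sigma_\pm$ for both signs, so $x_a$ is proportional to $\hat\sigma_z$. The second term of (5) consequently vanishes, which forces $x=0$. Theorem 3(ii) gives finite depth for all $t>0$.

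Put $E_1=E_x\oplus E_{yz}$. For the matrix (C.2), condition (11) is equivalent to $\mathcal W\le0$. For sufficiency, take $P_a=(E_1)_-$. For necessity, test (11) on vectors that are constant over the classes. These lie in the range of $\Pi$, so $E_1+K^{-1}\sum_aP_a\ge0$.

As $t\to\infty$, the data $(\rho_t,\Sigma_t)$ converge to their stationary values, by (6) and linear stability. If $\mathcal W<0$, the choice $P_a=(E_1)_-+\eta\,1$ with small $\eta>0$ satisfies (11) strictly. It therefore works for all large $t$. If $\mathcal W>0$, condition (11) fails for all large $t$, because it defines a closed set. Theorem 2 and Corollary 1 complete the proof.

*(ii)* Put $\varepsilon=\cosh^{-2}\beta z$, so that $\kappa^2=\Omega^2\varepsilon$. For large $\beta$, the function $(1+8\Omega^2\varepsilon)z-\tanh\beta z$ changes sign on $[\frac12,1]$, so a fixed point exists there.

At any such point, $\varepsilon\le4e^{-\beta}$ and $z=1-O(\varepsilon)$. Hence $\varepsilon=O(e^{-2\beta})$ and $\beta_1=O(\beta\varepsilon)$. It follows that $q\to\operatorname{diag}(-\frac12,-1)$, which gives stability. From (13) and (14),

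$$
1-y^2-z^2=\varepsilon+\vartheta^2\Big(\frac{8\kappa^2}{1+8\kappa^2}\Big)^2,\qquad
-E_x=16\beta\Omega^2\varepsilon+O(\beta^2\varepsilon^2).
\tag{C.3}
$$

Moreover, $b=\frac{\beta\vartheta}{2z}w+O(\beta\varepsilon)$ and $|w|=O(\varepsilon^{1/2})$. Thus $bw^T+wb^T\ge-C\beta\varepsilon^{3/2}$. Since

$$
E_{yz}=\int_0^\infty e^{sq}(bw^T+wb^T)e^{sq^T}ds,
$$

we get $\operatorname{tr}(E_{yz})_-=O(\beta\varepsilon^{3/2})$. Substituting into (15) and dividing by $\varepsilon$ proves the claim.

*(iii)* Let $z$ be the positive solution of $(1+c/\beta)z=\tanh\beta z$, and set $\Omega=\sqrt{c/(8\beta)}\cosh\beta z$. As $\beta\to\infty$,

$$
z\to1,\qquad\beta_1\to c,\qquad\operatorname{tr}q\to c-\tfrac32,\qquad\det q\to\tfrac12-c.
$$

The fixed point is therefore linearly stable. Equation (14) and the exact first identity in (C.3) give

$$
E_x\to-c(2-c),\qquad1-y^2-z^2=\frac{c^2+o(1)}{\beta^2}.
\tag{C.4}
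$$

We conclude with a variance bound of the Sørensen–Mølmer type [8]. Consider a block of $l\le k$ qubits. Let $\bar s$ be its mean polarization along $(0,y,z)$. Let $v$ and $v'$ be the variances per particle of its total Pauli operators along $x$ and along the third orthogonal axis.

The uncertainty relation gives $vv'\ge\bar s^2$. The squared total Pauli vector is at most $l(l+2)$, so $v+v'\le2+l(1-\bar s^2)$. Eliminating $v'$ yields $(1-v)^2\le(1+lv)(1-\bar s^2)$, and hence

$$
(1-v)_+^2\le(k+1)(1-\bar s^2).
$$

The left side is convex and nonincreasing in $v$, and the right side is concave in $\bar s$. The inequality therefore holds for the total variance and polarization of any data with $\Sigma\in\mathcal K_k(\rho)$.

As $t\to\infty$, these satisfy $v\to1+E_x$ and $\bar s^2\to y^2+z^2$. Theorem 2 and (C.4) give $k\ge((2-c)^2-o(1))\beta^2$. ∎
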